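# Optimal Approximation of Mean-Field Models via Stratified Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on $n+1$ particles sees a mean-field vector field only at empirical measures of that size. Biswal, Elamvazhuthi and Sonthalia extend such a transformer to all probability measures by averaging over independent tokens. For Wasserstein-Lipschitz fields in dimension $d\ge3$, their argument gives the error $\mathcal E+O(n^{-1/d})$, where $\mathcal E$ is the error at the particle level. We determine the best possible error for fields of every smoothness order $s\ge1$ in the measure. It is of order
$$\mathcal E+n^{-\gamma},\qquad \gamma=\min\Big\{s,\ s-1+\frac sd,\ \frac s2+\frac sd\Big\},$$
with no logarithmic factor. The upper bound uses the same trained transformer, evaluated on stratified sequences of the same length. The lower bound holds for every way of extending a transformer. We also find the sharp exponent for independent tokens, which never exceeds $1$, and we transfer the new rate to solutions of the continuity equation.

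## 1 Introduction

Flocks, robot swarms and the neurons of a wide network are often described through the distribution $\mu$ of their members. In such a mean-field model, a particle in a state space $\Omega\subset\mathbb R^d$ obeys
$$\dot z=\mathcal F(z,\mu).$$
Data, however, come from finite systems,
$$\dot z_i=\mathcal F(z_i,\nu^N_{\mathbf z}),\qquad \nu^N_{\mathbf z}=\frac1N\sum_{j=1}^N\delta_{z_j}.$$
A learned model must therefore be extended from empirical measures of one size to arbitrary measures.

Biswal et al. (2025) do this with the *expected transformer*, the average output of a trained transformer on $n$ independent tokens drawn from $\mu$. They bound its error by the Wasserstein distance between $\mu$ and a sample, and estimate that distance using Fournier and Guillin (2015). Furuya et al. (2024, 2026) prove universality for transformers defined directly on measures. For smooth functionals of an independent sample, Chassagneux et al. (2022) and Koltchinskii and Li (2023) obtain higher-order bias bounds. These works do not determine how much an accurate particle model reveals about $\mathcal F$.

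This paper answers that question. Our **contributions** are the following.

1. We define a *stratified transformer*, which needs no retraining, and bound its error by $O(\mathcal E+n^{-\gamma})$ (see Theorem 3.5). For $d,s\ge2$ the exponent is $s/2+s/d$.
2. We show that no extension of a transformer does better, for any $s\ge1$ and $d\ge1$ (see Theorem 3.6).
3. We improve the bound for the original expected transformer, and show that the improved exponent is sharp (see Theorem 3.8).
4. We prove the rate $n^{-\gamma}$ for the resulting dynamics (see Theorem 3.10).

Section 2 formulates the problem, Section 3 states the results, and Section 4 discusses earlier work. The proofs are in the appendices.

### 1.1 Notation

Throughout, $\Omega\subset[0,1]^d$ is compact and nonempty. Other compact sets reduce to this case by scaling. We write $\|\cdot\|_q$ for the $\ell_q$ norm, $e_1$ for the first coordinate vector, and $t_+=\max\{t,0\}$. The Borel probability measures on $\Omega$ form the set $\mathcal P(\Omega)$, and $\mathcal D^N(\Omega)=\{\nu^N_{\mathbf z}:\mathbf z\in\Omega^N\}$.

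Let $\mathcal M_0$ be the space of finite signed measures on $\Omega$ with total mass zero, with the norm
$$\|h\|=\sup\Big\{\int\varphi\,dh:\ \varphi\text{ is 1-Lipschitz}\Big\}.$$
By Kantorovich duality, $\mathcal W_1(\mu,\nu)=\|\mu-\nu\|$. The total variation of $h$ is $|h|(\Omega)$. If $h\in\mathcal M_0$ is carried by a set of diameter $\Delta$, then $\|h\|\le\frac12\Delta|h|(\Omega)$. For $\kappa\in[0,1]$, define the convex set
$$\mathcal P^\kappa=\{\mu+h:\ \mu\in\mathcal P(\Omega),\ h\in\mathcal M_0,\ |h|(\Omega)\le\kappa\},$$
so that $\mathcal P^0=\mathcal P(\Omega)$.

For a smoothness order $s\ge1$, we always write
$$r=\lceil s\rceil-1,\qquad q=\min\{s,2\},\qquad \gamma=s\Big(1-\Big(\frac1q-\frac1d\Big)_+\Big).\tag{1}$$
This $\gamma$ equals the exponent in the abstract. The positive constants $c,C$ depend only on $s$ and $d$, and may change from line to line.

## 2 Problem Formulation

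Let $\mathcal F:\Omega\times\mathcal P(\Omega)\to\mathbb R^d$ be unknown. The particle distribution evolves by
$$\partial_t\mu+\nabla_z\cdot(\mathcal F(z,\mu)\mu)=0,\qquad \mu(0)=\mu_0.\tag{2}$$
We are given a transformer $T:\Omega^{n+1}\to\mathbb R^{(n+1)\times d}$, built from softmax attention and ReLU layers as in Biswal et al. (2025). We use only two properties of this class: each member is Lipschitz on $\Omega^{n+1}$, and the zero map is a member. The particle-level error of $T$ is
$$\mathcal E=\sup_{\mathbf z\in\Omega^{n+1}}\big\|T(\mathbf z)_1-\mathcal F(z_1,\nu^{n+1}_{\mathbf z})\big\|_2.\tag{3}$$
It involves only the first output vector, so it is at most the error used by Biswal et al.

A *lift* is any rule $\Lambda$ that assigns to each transformer $T$ a field $\Lambda[T]:\Omega\times\mathcal P(\Omega)\to\mathbb R^d$. The rule may depend on $n$ and on the regularity class of $\mathcal F$, but not on $\mathcal F$ itself. We seek a lift that minimizes, in the worst case,
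$$\|\Lambda[T]-\mathcal F\|_*=\sup_{x\in\Omega}\ \sup_{\mu\in\mathcal P(\Omega)}\|\Lambda[T](x,\mu)-\mathcal F(x,\mu)\|_2.$$
The measure $\mu$ is a known input here. It might be, for instance, the current state of a simulation with far more than $n$ particles.

## 3 Theoretical Results

### 3.1 Lifting Transformers by Stratified Sampling

The expected transformer of Biswal et al. (2025) is the lift
$$\mathcal T_n(x,\mu)=\mathbb E_{\mathbf z\sim\mu^{\otimes n}}\,T([x;\mathbf z])_1.$$
We modify it in three ways. We draw tokens from pieces of $\mu$ of equal mass, most of which have small diameter. We extrapolate in the number of draws per piece. Finally, we extrapolate in the number of copies of $x$, to remove the effect of the query token on the empirical measure.

**Strata.** The Hilbert curve is a surjection $H:[0,1]\to[0,1]^d$ satisfying
$$\|H(t)-H(t')\|_2\le2\sqrt{d+3}\,|t-t'|^{1/d};\tag{4}$$
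see He and Owen (2016, Theorem 2.1 of the arXiv version). Let $\eta=n^{-s}$. Choose distinct points $y_1,\dots,y_J\in\Omega$ such that every point of $\Omega$ is within $\eta$ of one of them. Label them so that $y_j=H(t_j)$ with $t_1<\dots<t_J$. Put $U_0=0$ and
$$\psi_j(z)=\frac{(2\eta-\|z-y_j\|_2)_+}{\sum_i(2\eta-\|z-y_i\|_2)_+},\qquad U_j=\sum_{i\le j}\int\psi_i\,d\mu.$$
For $1\le i\le k$, the $i$-th of $k$ *strata* of $\mu$ is the probability measure
$$\rho_i^k=k\sum_{j=1}^J\operatorname{length}\Big(\Big[\frac{i-1}k,\frac ik\Big]\cap[U_{j-1},U_j]\Big)\,\delta_{y_j}.\tag{5}$$
In words, we round $\mu$ to a fine net, sort it along the curve, and cut it into $k$ equal parts. The rounding makes the strata depend continuously on $\mu$.

**Definition 3.1 (Stratified Transformer).** Let $M=\max\{r,1\}$, $R=M!$ and $n\ge2R(r+1)$. For $0\le l\le r$, set
$$k_l=\lfloor n/R\rfloor-l,\qquad b_l=n+1-Rk_l.$$
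For $1\le m\le M$, form a random sequence $\mathbf Z_{l,m}\in\Omega^{n+1}$ as follows. Begin with $b_l$ copies of $x$. Then make $m$ draws from each of $\rho^{k_l}_1,\dots,\rho^{k_l}_{k_l}$, all independently, and append each draw $R/m$ times. Define
$$\mathcal S_n(x,\mu)=\sum_{l=0}^r\sum_{m=1}^M v_l\,w_m\,\mathbb E\,T(\mathbf Z_{l,m})_1,\tag{6}$$
where
$$v_l=\prod_{\substack{0\le l'\le r\\ l'\ne l}}\frac{b_{l'}}{b_{l'}-b_l},\qquad w_m=\prod_{\substack{1\le m'\le M\\ m'\ne m}}\frac m{m-m'}.$$

For $s=1$, this is the expected transformer with one token from each of $n$ strata. For $1<s\le2$, it is $2\,\mathbb E\,T([x;\mathbf z])_1-\mathbb E\,T([x;x;\mathbf z'])_1$, where $\mathbf z$ and $\mathbf z'$ are stratified samples of sizes $n$ and $n-1$.

### 3.2 Assumptions

We measure regularity by the usual Hölder classes for the norm $\|\cdot\|$. Multilinear maps carry the operator norm.

**Definition 3.2.** A scalar or $\mathbb R^d$-valued map $f$ belongs to $C^s_L(\mathcal P^\kappa)$ if there are symmetric $j$-linear maps $D^jf(\mu)$ on $\mathcal M_0$, for $0\le j\le r$, with $D^0f=f$, such that for all $\mu,\nu\in\mathcal P^\kappa$:

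- (i) $\|D^jf(\mu)\|\le L$ for $1\le j\le r$;
- (ii) $\|D^rf(\mu)-D^rf(\nu)\|\le L\|\mu-\nu\|^{s-r}$;
- (iii) $D^jf(\nu)-D^jf(\mu)=\int_0^1D^{j+1}f(\mu+t(\nu-\mu))[\nu-\mu,\cdot]\,dt$ for $0\le j<r$.

Every such map is $L$-Lipschitz.

**Assumption 3.3 (Regularity of Order $s$).** For every $x\in\Omega$, we have $\mathcal F(x,\cdot)\in C^s_L(\mathcal P^\kappa)$. Here $\kappa=0$ if $1\le s\le2$ or if $s$ is an even integer. For the remaining $s$, $\kappa$ is any fixed number in $(0,1]$.

For $s=1$, this is the Lipschitz assumption of Biswal et al. without its condition on $x$. For $s\le2$ and for even $s$, only probability measures are involved. For other $s$, the field must also be smooth on an arbitrarily thin neighborhood of signed measures.

**Remark 3.4 (Examples).** Suppose $\mathcal F(x,\mu)=g\big(x,\int\phi(x,z)\,d\mu(z)\big)$, with $g$ smooth and $\phi$ Lipschitz and vector-valued. By the chain rule, the assumption holds for every $s$. This covers the Cucker–Smale model. For small $\kappa$, it also covers interactions normalized by the integral of a strictly positive Lipschitz kernel. The assumption does not require any such finite-dimensional structure.

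### 3.3 Approximating the Vector Field $\mathcal F$

Our main result is the following pair of theorems.

**Theorem 3.5 (Optimal Approximation).** *Let $s\ge1$ and let $\mathcal F$ satisfy Assumption 3.3. Let $n\ge2R(r+1)$, and if $\kappa>0$ let also $n\ge64R/\kappa^2$. Then every transformer $T$ satisfies*
$$\|\mathcal S_n-\mathcal F\|_*\le A_s\,\mathcal E+CL\,n^{-\gamma},\qquad
\gamma=\begin{cases}s,&d=1,\\ s-1+s/d,&d\ge2,\ 1\le s\le2,\\ s/2+s/d,&d\ge2,\ s\ge2.\end{cases}\tag{7}$$
*The constant $A_s$ depends only on $s$. One may take $A_1=1$, and $A_s=3$ for $1<s\le2$.*

**Theorem 3.6 (Lower Bound for Every Lift).** *Let $\Omega=[0,1]^d$, $s\ge1$, $n\ge1$, $L>0$ and $\varepsilon\ge0$. For every lift $\Lambda$, there are a field $\mathcal F$ satisfying Assumption 3.3 and a transformer $T$ with $\mathcal E=\varepsilon$ such that*
$$\|\Lambda[T]-\mathcal F\|_*\ge\varepsilon+cL\,n^{-\gamma}.$$

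**Remark 3.7.** For $d\ge2$, an $n$-point measure can in general be no closer to $\mu$ than order $n^{-1/d}$. A pointwise bound on the Taylor remainder therefore stops at $n^{-s/d}$. Theorem 3.5 gains the further factor $n^{-\min\{s-1,\,s/2\}}$, whose exponent does not depend on the dimension. The gain comes from Lemma A.1, which controls the *expected* remainder by the $\ell_q$ sum of the sizes of the independent increments. The norm of their sum can be much larger.

Part of this gain is available without changing the lift.

**Theorem 3.8 (Independent Tokens).** *Let $s_*=2d/(d+2)$ and $n\ge1$.*

*(a) If $1\le s\le2$ and Assumption 3.3 holds, then every transformer satisfies*
$$\|\mathcal T_n-\mathcal F\|_*\le\mathcal E+CL\begin{cases}n^{-(s-1+s/d)},&s<s_*,\\ n^{-s/2}\log(n+1),&s=s_*,\\ n^{-s/2},&s>s_*.\end{cases}$$

*(b) If $\Omega=[0,1]^d$ and $s\ge1$, there is a field satisfying Assumption 3.3 for which every transformer has $\|\mathcal T_n-\mathcal F\|_*\ge cL\,n^{-q/2}-\mathcal E$.*

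By Theorem 3.6 and part (b), all the exponents in part (a) are sharp. Independent tokens give the optimal exponent exactly when $s\le s_*$, and their rate saturates at $1/n$.

**Comparison with the Result of Biswal et al. (2025).** Their Theorem 4.7 concerns $s=1$ and contains a parameter $p$. For $p=1$, its rates are $n^{-1/2}$ if $d=1$, $n^{-1/2}\log(n+1)$ if $d=2$, and $n^{-1/d}$ if $d\ge3$. These form the case $s=1$ of Theorem 3.8(a). Under the same hypothesis, Theorem 3.5 improves the first rate to $n^{-1}$ and removes the logarithm from the second. Theorem 3.6 shows that the third cannot be improved without more regularity.

Their statement also lists faster rates for $p>1$, including $n^{-1/2}$ for $p>d/2$. When $d\ge3$, these do not hold under the stated $\mathcal W_1$-Lipschitz hypothesis. The example proving Theorem 3.6, with $s=1$ and $\varepsilon=0$, is a counterexample. The discrepancy arises because the Fournier–Guillin estimate bounds $\mathbb E\,\mathcal W_p^p$, whereas their proof applies it to $\mathbb E\,\mathcal W_p$.

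The following table gives the exponents for $d=4$, the state dimension of planar flocking.

| Smoothness $s$ | $1$ | $3/2$ | $2$ | $4$ |
|---|---|---|---|---|
| Biswal et al., $p=1$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| $\mathcal T_n$ (Theorem 3.8) | $1/4$ | $3/4$ | $1$ | $1$ |
| $\mathcal S_n$ (optimal) | $1/4$ | $7/8$ | $3/2$ | $3$ |

**Remark 3.9 (Evaluation).** Replace each expectation in (6) by the mean of $\mathsf B$ independent evaluations. At each $(x,\mu)$, the root mean square error is then at most the right side of (7) plus $CL\,\mathsf B^{-1/2}n^{-\min\{1,\,1/2+1/d\}}$. This is proved at the end of Appendix A.

### 3.4 Approximating the Mean-Field Dynamics

A *Lagrangian solution* of (2) on $[0,\tau]$ is a curve $\mu(t)=X(t,\cdot)_\#\mu_0$, where $X:[0,\tau]\times\operatorname{supp}\mu_0\to\Omega$ is continuous and
$$X(t,x)=x+\int_0^t\mathcal F(X(u,x),\mu(u))\,du.$$

**Theorem 3.10 (Approximation of the Dynamics).** *Assume the hypotheses of Theorem 3.5 with $\Omega=[0,1]^d$, and let $\mathcal F$ also be $L$-Lipschitz in $x$. Let $\mu^{\mathcal F}$ be a Lagrangian solution of (2) on $[0,\tau]$ whose support stays at distance at least $\beta>0$ from $\partial\Omega$. Let $\varepsilon_n$ be the right side of (7), and suppose that $\varepsilon_n\tau e^{2L\tau}<\beta$. Then (2), with $\mathcal S_n$ in place of $\mathcal F$, has a unique Lagrangian solution $\mu^{\mathcal S_n}$ on $[0,\tau]$, and*
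$$\mathcal W_1\big(\mu^{\mathcal F}(t),\mu^{\mathcal S_n}(t)\big)\le\big(A_s\mathcal E+CL\,n^{-\gamma}\big)\,t\,e^{2Lt}.$$

## 4 Related Works

**Transformers on Measures.** The problem and the Gronwall argument for the dynamics come from Biswal et al. (2025). Furuya et al. (2024) prove universality for continuous in-context maps, and Furuya et al. (2026) do so under Lipschitz constraints. Peyré (2025, Section 4.4) discusses the approximation of functionals by finite-body interactions, of which $\mathcal T_n(x,\cdot)$ is an example. Levin and Chandrasekaran (2026) use sampling to compare models across input sizes, and obtain the rate $n^{-1/2}$ when both models are suitable transformers. Our target is an arbitrary member of a smoothness class.

**Bias Reduction.** The closest higher-order result is that of Chassagneux et al. (2022). They expand the bias of a smooth functional of an independent sample in powers of $1/n$. With about $2k$ functional derivatives, Romberg extrapolation then gives $n^{-k}$. Our weights $w_m$ are the same classical weights. Their static result needs less spatial regularity than ours. On our class with $s=2k$ and $d\ge2$, the optimal rate is the faster $n^{-k-2k/d}$.

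Jourdain and Tse (2021) linearize functionals one sample at a time under a Hölder condition on the derivative, as we do in Lemma A.1(a). Koltchinskii and Li (2023) treat $C^s$ functionals on Banach spaces and bound the bias by the $s$-th moment of the norm of the estimation error. For empirical measures and $d\ge3$, this gives $n^{-s/d}$. In their statistical problem the functional is known and the measure is not, which is the reverse of our situation.

**Stratification and Other Tools.** Stratified sampling along the Hilbert curve was developed by Gerber and Chopin (2015), He and Owen (2016), Gerber et al. (2019) and Li et al. (2022), in order to reduce the variance of linear statistics. We use it to reduce the bias of nonlinear ones. The case $s=1$ of Theorem 3.5 reflects known rates for equal-weight quantization; see Chevallier (2018). The main new content is the exponent for $s>1$ and its optimality.

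Lemma A.1 combines Lindeberg's telescoping with an inequality of Landau–Kolmogorov type. The lower bound follows the fooling-function method of information-based complexity (Novak, 1988). The dyadic decomposition in Appendix C is standard for empirical measures (Fournier and Guillin, 2015).

## 5 Conclusion

We determined, up to constants, how accurately a mean-field model of smoothness $s$ can be recovered from a transformer trained on $n+1$ particles. Stratified sampling with two extrapolations attains this accuracy and amplifies the particle-level error only by a constant.

When $s>2$ is not an even integer, our upper bound uses smoothness slightly beyond the probability measures, and we do not determine the exponent without this hypothesis. We also do not decide whether the logarithm in Theorem 3.8(a) is needed, or how large a network must be to reach a given $\mathcal E$.

## Appendix A. Proof of Theorem 3.5

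Let $f\in C^s_L(\mathcal P^\kappa)$ be scalar and let $a\in\mathcal P(\Omega)$. Define the Taylor polynomial and its remainder by
$$P(h)=\sum_{j=0}^r\frac1{j!}D^jf(a)[h,\dots,h],\qquad g(h)=f(a+h)-P(h).$$
Whenever $a+h\in\mathcal P^\kappa$,
$$\|D^jg(h)\|\le L\|h\|^{s-j},\qquad0\le j\le r.\tag{8}$$
For $j=r$ this is property (ii) of Definition 3.2, and the other cases follow by downward induction from (iii). Thus (8) uses only (ii) and (iii). The function $g$ itself has these two properties, because $D^rP$ is constant.

**Lemma A.1 (Expected Taylor Remainder).** *Let $\xi_1,\dots,\xi_I$ be independent, centered, finitely valued random elements of $\mathcal M_0$. Put $S_i=\xi_1+\dots+\xi_i$, with $S_0=0$, and suppose that $a+S_I\in\mathcal P(\Omega)$ almost surely.*

*(a) If $1\le s\le2$, then $\mathbb EP(S_I)=f(a)$ and $|\mathbb Eg(S_I)|\le L\sum_i\mathbb E\|\xi_i\|^s$.*

*(b) Let $s>2$ and $\sigma>0$. Suppose that $\|\xi_i\|\le\sigma_i$ for constants with $\sum_i\sigma_i^2\le\sigma^2$. If $s$ is not an even integer, suppose also that $\kappa>0$ and that $|\xi_i|(\Omega)\le\zeta_i$ for constants with $\sum_i\zeta_i^2\le\kappa^2/8$. Then*
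$$|\mathbb Eg(S_I)|\le CL\sigma^s,$$
*where $C$ depends only on $s$.*

*Proof.* Let $V_i$ be the set of values that $\xi_i$ takes with positive probability. By independence, $a+\sum_iV_i\subset\mathcal P(\Omega)$. By convexity, $a+\sum_i\operatorname{conv}V_i\subset\mathcal P(\Omega)$. Since $0\in\operatorname{conv}V_i$, we obtain
$$a+\sum_it_ih_i\in\mathcal P(\Omega)\qquad\text{for all }t_i\in[0,1],\ h_i\in V_i.\tag{9}$$

*Part (a).* The polynomial $P$ is affine, so $\mathbb EP(S_I)=f(a)$ and
$$\mathbb Eg(S_I)=\sum_i\mathbb E\big[f(a+S_i)-f(a+S_{i-1})\big].$$
For $s=1$, apply the Lipschitz bound to each term. For $s>1$, subtract $Df(a+S_{i-1})[\xi_i]$, which has mean zero, and apply (8) at the base point $a+S_{i-1}$.

*Part (b), for even $s$.* For $0\le p<s/2$, define
$$N_p=\sup\big|\mathbb E\,D^{2p}g(y+S_i)[h_1,\dots,h_{2p}]\big|.$$
The supremum is over $0\le i\le I$, over directions $h_1,\dots,h_{2p}$ of norm at most $1$, and over deterministic shifts $y=\sum_{l>i}t_lh'_l$ such that $t_l\in[0,1]$, $h'_l\in V_l$, and at most $p$ of the $t_l$ are nonzero. These expressions are defined by (9), and $\|y\|\le p\sigma$. Set $N_{s/2}=L$.

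Fix such data, and let $G=D^{2p}g(\cdot)[h_1,\dots,h_{2p}]$. By independence and centering,
$$\mathbb EG(y+S_i)=G(y)+\sum_{l\le i}\mathbb E\big[G(y+S_l)-G(y+S_{l-1})-DG(y+S_{l-1})[\xi_l]\big].$$
By (8), $|G(y)|\le L(p\sigma)^{s-2p}$. If $p=s/2-1$, then $DG$ is $L$-Lipschitz, so the $l$-th summand has absolute value at most $\frac12\sigma_l^2L$. If $p<s/2-1$, the summand equals
$$\int_0^1(1-t)\,\mathbb E\,D^2G(y+t\xi_l+S_{l-1})[\xi_l,\xi_l]\,dt.$$
Conditionally on $\xi_l$, the shift $y+t\xi_l$ is allowed in the definition of $N_{p+1}$ with index $l-1$. So the summand has absolute value at most $\frac12\sigma_l^2N_{p+1}$. In both cases,
$$N_p\le L(p\sigma)^{s-2p}+\tfrac12\sigma^2N_{p+1}.$$
Downward induction gives $N_p\le CL\sigma^{s-2p}$. Finally, $|\mathbb Eg(S_I)|\le N_0$.

*Part (b), for the other $s>2$.* Define
$$B=\{h\in\mathcal M_0:\ \|h\|\le\sqrt2\,\sigma,\ |h|(\Omega)\le\kappa/2\},\qquad \lambda_i=\max\Big\{\frac{\sigma_i}{\sqrt2\,\sigma},\frac{2\zeta_i}\kappa\Big\}.$$
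The set $B$ is convex and symmetric, $\xi_i\in\lambda_iB$, and $\sum_i\lambda_i^2\le1$. By (9), $a+S_i+2B\subset\mathcal P^\kappa$. We may therefore set
$$u_i(y)=\mathbb Eg(y+S_i)\quad(y\in2B),\qquad\omega_i=\sup_{y\in B}|u_i(y)|.$$
Each $u_i$ is a finite average of translates of $g$, so it satisfies (ii) and (iii) on $2B$ with the same $L$. By (8), $\omega_0\le L(\sqrt2\sigma)^s$.

We claim that
$$|D^2u_i(y)[h,h]|\le C(\omega_i+L\sigma^s)\qquad(y\in2B,\ h\in B).\tag{10}$$
Let $p_i$ be the Taylor polynomial of $u_i$ at $0$ of degree $r\ge2$. Applying (8) to $u_i$ gives
$$\sup_B|p_i|\le\omega_i+CL\sigma^s,\qquad\big|(D^2u_i(y)-D^2p_i(y))[h,h]\big|\le CL\sigma^s.$$
The polynomial $\pi(t_1,t_2)=p_i(t_1y/2+t_2h)$ has degree at most $r$. It is bounded by $\sup_B|p_i|$ on the square $|t_1|+|t_2|\le1$. The supremum over this square is a norm on the finite-dimensional space of bivariate polynomials of degree at most $r$. Hence
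$$|D^2p_i(y)[h,h]|=|\partial_{t_2}^2\pi(2,0)|\le C\sup_B|p_i|,$$
with $C$ depending only on $r$. This proves (10).

For $y\in B$, independence gives $u_i(y)=\mathbb Eu_{i-1}(y+\xi_i)$. Since $\xi_i$ is centered,
$$u_i(y)-u_{i-1}(y)=\int_0^1(1-t)\,\mathbb E\,D^2u_{i-1}(y+t\xi_i)[\xi_i,\xi_i]\,dt.$$
Here $y+t\xi_i\in2B$ and $\xi_i\in\lambda_iB$, so (10) yields
$$\omega_i+L\sigma^s\le(1+C\lambda_i^2)(\omega_{i-1}+L\sigma^s).$$
Multiplying these inequalities, we find $|\mathbb Eg(S_I)|\le\omega_I\le e^C(\omega_0+L\sigma^s)$, as required. ∎

*Proof of Theorem 3.5.* Fix $x$, $\mu$ and a unit vector $e\in\mathbb R^d$. Put $f=\langle e,\mathcal F(x,\cdot)\rangle$. It suffices to bound $|\langle e,\mathcal S_n(x,\mu)\rangle-f(\mu)|$. The definitions give
$$\frac n{2R}\le k_l\le n,\qquad b_l=b_0+lR,\qquad1\le b_0\le R.$$
In particular, $|v_l|\le(r+1)^r$.

**Step 1: the particle-level error.** Let $\nu_{l,m}$ be the empirical measure of $\mathbf Z_{l,m}$. The first token is $x$, so (3) gives
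$$\Big|\langle e,\mathcal S_n(x,\mu)\rangle-\sum_{l,m}v_lw_m\mathbb Ef(\nu_{l,m})\Big|\le\mathcal E\sum_{l,m}|v_lw_m|\le A_s\mathcal E.\tag{11}$$
The sum $\sum|v_lw_m|$ equals $1$ if $r=0$ and $3$ if $r=1$.

**Step 2: rounding and the size of the strata.** By (5), for every $k$,
$$\frac1k\sum_i\rho^k_i=\rho:=\sum_j\Big(\int\psi_j\,d\mu\Big)\delta_{y_j}.$$
Sending $z$ to $y_j$ with probability $\psi_j(z)$ moves it by at most $2\eta$. Therefore
$$|f(\rho)-f(\mu)|\le2Ln^{-s}.\tag{12}$$

Suppose that $i<i'$, $y_j\in\operatorname{supp}\rho^k_i$ and $y_{j'}\in\operatorname{supp}\rho^k_{i'}$. Then $U_{j-1}<i/k\le(i'-1)/k<U_{j'}$, so $j\le j'$. Hence the intervals $\operatorname{conv}\{t_j:y_j\in\operatorname{supp}\rho_i^k\}$, for $1\le i\le k$, have total length at most $1$.

Let $\Delta_i=\operatorname{diam}\operatorname{supp}\rho^k_i$. By (4), $\|\Delta\|_d\le2\sqrt{d+3}$. Use Hölder's inequality if $q<d$, and monotonicity of the $\ell_q$ norms otherwise. With (1), this gives
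$$k^{-1}\|\Delta\|_q\le2\sqrt{d+3}\;k^{-\gamma/s}.\tag{13}$$

**Step 3: the Taylor remainder.** Fix $l$, and write
$$k=k_l,\qquad\theta_l=\frac{b_l}{n+1},\qquad a_l=\rho+\theta_l(\delta_x-\rho).$$
Let $Z_{ij}$ be the $j$-th draw from $\rho^k_i$. It has weight $R/(m(n+1))=(1-\theta_l)/(km)$ in $\nu_{l,m}$. Thus
$$\nu_{l,m}=a_l+X_m,\qquad X_m=\sum_{i=1}^k\sum_{j=1}^m\xi_{ij},\qquad\xi_{ij}=\frac{1-\theta_l}{km}(\delta_{Z_{ij}}-\rho_i^k).$$
The $\xi_{ij}$ are independent, centered and finitely valued. They satisfy
$$\|\xi_{ij}\|\le\frac{\Delta_i}{km},\qquad|\xi_{ij}|(\Omega)\le\frac2{km}.$$
The first bounds, indexed by $(i,j)$, have $\ell_q$ norm at most $k^{-1}\|\Delta\|_q$. The squares of the second bounds sum to $4/(km)$. When $\kappa>0$, this is at most $\kappa^2/8$, because $k\ge n/(2R)\ge32/\kappa^2$.

Let $P$ be the Taylor polynomial of $f$ at $a_l$. Lemma A.1 and (13) give
$$|\mathbb Ef(\nu_{l,m})-\mathbb EP(X_m)|\le CLn^{-\gamma}.\tag{14}$$

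**Step 4: extrapolation in $m$.** We can write $X_m=m^{-1}(W_1+\dots+W_m)$, where
$$W_j=\frac{1-\theta_l}k\sum_i(\delta_{Z_{ij}}-\rho^k_i).$$
The $W_j$ are independent and centered, with a common law that does not depend on $m$. For $1\le p\le r$, expand $D^pf(a_l)[X_m,\dots,X_m]$ and group the terms according to which indices coincide. This gives
$$\mathbb E\,D^pf(a_l)[X_m,\dots,X_m]=m^{-p}\sum_\Pi m(m-1)\cdots(m-|\Pi|+1)\,c_\Pi.$$
The sum is over partitions $\Pi$ of $\{1,\dots,p\}$, and $c_\Pi$ does not depend on $m$.

If $\Pi$ has a singleton block, then $c_\Pi=0$. Otherwise $1\le|\Pi|\le p/2$. So the expression is a polynomial in $1/m$ of degree at most $p-1$, with no constant term. Consequently $\mathbb EP(X_m)$ is a polynomial in $1/m$ of degree at most $M-1$, with constant term $f(a_l)$.

The $w_m$ are the Lagrange weights for evaluation at $0$ from the nodes $1,\frac12,\dots,\frac1M$. Hence $\sum_mw_m\mathbb EP(X_m)=f(a_l)$, and (14) gives
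$$\Big|\sum_mw_m\mathbb Ef(\nu_{l,m})-f(a_l)\Big|\le CLn^{-\gamma}.\tag{15}$$

**Step 5: extrapolation in $l$.** By (8), the function $\theta\mapsto f(\rho+\theta(\delta_x-\rho))$ on $[0,1]$ differs by at most $L(\sqrt d\,\theta)^s$ from a polynomial of degree at most $r$ with constant term $f(\rho)$. The $v_l$ are the Lagrange weights for evaluation at $0$ from the nodes $\theta_0,\dots,\theta_r$, and $\theta_l\le(r+1)R/n$. Hence
$$\Big|\sum_lv_lf(a_l)-f(\rho)\Big|\le CLn^{-s}.\tag{16}$$

Since $\gamma\le s$ and the $v_l$ are bounded, (11), (12), (15) and (16) together prove (7). ∎

*Proof of Remark 3.9.* The comparison in Step 1 holds for each draw, so it remains to bound the variance of $f(\nu_{l,m})$. Changing $Z_{ij}$ changes this quantity by at most $L\Delta_i/(km)$. The Efron–Stein inequality bounds its variance by $L^2k^{-2}\|\Delta\|_2^2$. As in Step 2, $\|\Delta\|_2\le Ck^{(1/2-1/d)_+}$. Averaging divides the variance by $\mathsf B$. Summing over the coordinates and over the pairs $(l,m)$ gives the claim. ∎

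## Appendix B. Proof of Theorem 3.6

Put $N=n+1$. We construct a smooth functional that vanishes on $\mathcal D^N(\Omega)$ but has size $n^{-\gamma}$ at some measure $\mu_*$.

**Step 1: separating $\mu_*$ from the empirical measures.** We find $\mu_*\in\mathcal P(\Omega)$, a linear map $\Phi h=(\int\phi_i\,dh)_{i=1}^k$, and a number $\delta$ with $cn^{-\gamma/s}\le\delta\le1$, such that
$$\|\Phi h\|_q\le2\|h\|\quad(h\in\mathcal M_0),\qquad\|\Phi(\nu-\mu_*)\|_q\ge\delta\quad(\nu\in\mathcal D^N(\Omega)).\tag{17}$$

Suppose first that $d\ge2$. Let $K=\lceil(2N)^{1/d}\rceil$ and $k=K^d$. Divide $\Omega$ into $k$ equal cubes with centers $c_i$, and set
$$\phi_i(z)=\Big(\frac1{2K}-\|z-c_i\|_2\Big)_+,\qquad\mu_*=\frac1k\sum_i\delta_{c_i}.$$
The open balls $\{\phi_i>0\}$ are disjoint, so every sum $\sum_i\pm\phi_i$ is 1-Lipschitz. Hence $\|\Phi h\|_q\le\|\Phi h\|_1\le\|h\|$.

A measure $\nu\in\mathcal D^N(\Omega)$ gives no mass to at least $k/2$ of these balls. For each such ball, $\int\phi_i\,d(\nu-\mu_*)=-1/(2Kk)$. So (17) holds with
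$$\delta=\frac{(k/2)^{1/q}}{2Kk}\ge cn^{1/q-1-1/d}.$$
Since $q\le2\le d$, this exponent equals $-\gamma/s$.

Now suppose that $d=1$, so that $\gamma=s$. Take $k=2$ and
$$\phi_1(z)=z,\qquad\phi_2(z)=\min\{z,1-z\},\qquad\mu_*=\Big(1-\frac1{2N}\Big)\delta_0+\frac1{2N}\delta_1.$$
The first inequality in (17) is immediate. The distance from $\sum_iz_i$ to $\mathbb Z$ is at most $\sum_i\phi_2(z_i)$. Therefore
$$N\|\Phi(\nu^N_{\mathbf z}-\mu_*)\|_1=\Big|\sum_iz_i-\frac12\Big|+\sum_i\phi_2(z_i)\ge\frac12,$$
and (17) holds with $\delta=1/(4N)$.

**Step 2: a bump function.** Fix $\chi\in C^\infty(\mathbb R)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define $\Psi(v)=\chi(\|v\|_q^q)$ on $\mathbb R^k$. We claim that, with respect to $\|\cdot\|_q$, the derivatives of $\Psi$ up to order $r$ and the $(s-r)$-Hölder constant of $D^r\Psi$ are bounded independently of $k$.

On the ball $\|v\|_q\le2$, this follows from the chain rule and the following facts.

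- If $s=1$, the function $\|v\|_1$ is 1-Lipschitz.
- If $1<s<2$, the gradient of $\|v\|_q^q$ is $q(\operatorname{sgn}(v_i)|v_i|^{q-1})_i$, and its dual norm is $q\|v\|_q^{q-1}$. The gradient is $(q-1)$-Hölder from $\ell_q$ to its dual with constant $2q$, because $\big|\operatorname{sgn}(t)|t|^{q-1}-\operatorname{sgn}(t')|t'|^{q-1}\big|\le2|t-t'|^{q-1}$.
- If $s\ge2$, the first two derivatives of $\|v\|_2^2$ have norms $2\|v\|_2$ and $2$, and the higher ones vanish.

Outside the unit ball, $\Psi$ vanishes. Two points at distance at most $1$ either both lie in the ball of radius $2$ or both lie outside the unit ball. For points farther apart, the Hölder bound follows from the boundedness of $D^r\Psi$. This proves the claim.

**Step 3: two indistinguishable fields.** Define
$$f(\mu)=c_0\,\delta^s\,\Psi\big(\Phi(\mu-\mu_*)/\delta\big).$$
By (17) and Step 2, $\|D^jf\|\le Cc_0\delta^{s-j}\le Cc_0$ for $j\le r$, and $D^rf$ has Hölder constant at most $Cc_0$. Choose $c_0=c_0(s)>0$ so that $f\in C^s_1(\mathcal P^1)$. By (17), $f$ vanishes on $\mathcal D^N(\Omega)$, while $f(\mu_*)=c_0\delta^s\ge cn^{-\gamma}$.

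Both fields
$$\mathcal F_\pm(x,\mu)=\pm(\varepsilon+Lf(\mu))\,e_1$$
satisfy Assumption 3.3, and the transformer $T=0$ has $\mathcal E=\varepsilon$ for each. At $\mu_*$ they differ by $2(\varepsilon+Lf(\mu_*))$ in norm. So $\Lambda[0]$ is at distance at least $\varepsilon+cLn^{-\gamma}$ from one of them. ∎

## Appendix C. Proof of Theorem 3.8

*Part (a).* Let $f=\langle e,\mathcal F(x,\cdot)\rangle$ as before. Since $\mathcal W_1(\nu^{n+1}_{[x;\mathbf z]},\nu^n_{\mathbf z})\le\sqrt d/(n+1)$,
$$|\langle e,\mathcal T_n(x,\mu)\rangle-f(\mu)|\le\mathcal E+\frac{L\sqrt d}{n+1}+|\mathbb Ef(\nu^n_{\mathbf z})-f(\mu)|.\tag{18}$$
Coupling the samples shows that $\mu\mapsto\mathbb Ef(\nu^n_{\mathbf z})$ is $L$-Lipschitz. To bound the last term, we may therefore assume that $\mu$ has finite support.

Consider the nested dyadic partitions of $[0,1]^d$, and let $\mathcal Q_j$ consist of the cubes of side $2^{-j}$ with positive $\mu$-mass. For such a cube $Q$, let $\mu_Q$ be $\mu$ conditioned on $Q$, and let $N_Q$ be the number of samples in $Q$. Set
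$$\nu_j=\sum_{Q\in\mathcal Q_j}\frac{N_Q}n\mu_Q,$$
so that $\nu_0=\mu$. Then
$$\nu_{j+1}-\nu_j=\sum_{Q\in\mathcal Q_j}\xi_Q,\qquad\xi_Q=\frac1n\sum_{Q'\in\mathcal Q_{j+1},\ Q'\subset Q}\big(N_{Q'}-N_Q\,\mu_Q(Q')\big)\mu_{Q'}.$$

Condition on which cube of $\mathcal Q_j$ contains each sample. The $\xi_Q$ are then independent and centered, and $N_{Q'}$ is binomial with parameters $N_Q$ and $\mu_Q(Q')$. Each $\xi_Q$ has mass zero and is carried by $Q$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\xi_Q\|^2\le\frac{d\,4^{-j}2^d}{n^2}\sum_{Q'\subset Q}\mathbb E\big(N_{Q'}-N_Q\mu_Q(Q')\big)^2\le\frac{d\,2^d4^{-j}\mu(Q)}n.$$
Apply Lemma A.1(a) conditionally. Then use Jensen's inequality and the bound $\sum_Q\mu(Q)^{s/2}\le2^{jd(1-s/2)}$. We obtain
$$|\mathbb Ef(\nu_{j+1})-\mathbb Ef(\nu_j)|\le CL\,n^{-s/2}\,2^{j\alpha},\qquad\alpha=d-s-\frac{sd}2.$$

Choose $j_*$ with $2^{dj_*}\le n<2^{d(j_*+1)}$, and let $Q_i\in\mathcal Q_{j_*}$ be the cube containing $z_i$. Conditionally on these cubes,
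$$\nu^n_{\mathbf z}-\nu_{j_*}=\sum_{i=1}^n\frac1n(\delta_{z_i}-\mu_{Q_i})$$
is a sum of independent centered terms, each of norm at most $Cn^{-1-1/d}$. One more application of Lemma A.1(a) gives
$$|\mathbb Ef(\nu^n_{\mathbf z})-f(\mu)|\le CL\Big(n^{-s/2}\sum_{j<j_*}2^{j\alpha}+n^{1-s-s/d}\Big).$$
Note that $n^{1-s-s/d}=n^{-s/2}n^{\alpha/d}$, and that $\alpha$ has the sign of $s_*-s$. The sum is at most $Cn^{\alpha/d}$ if $\alpha>0$, at most $C\log(n+1)$ if $\alpha=0$, and at most $C$ if $\alpha<0$. Inserting these bounds into (18) proves (a).

*Part (b).* Let
$$\mathcal F(x,\mu)=c_1L\,\Big|\int\Big(\langle z,e_1\rangle-\frac12\Big)d\mu(z)\Big|^q e_1.$$
The integral is bounded and 1-Lipschitz on $\mathcal P^1$, and it is affine in $\mu$. Hence Assumption 3.3 holds if $c_1=c_1(s)>0$ is small enough.

Take $x=e_1/2$ and $\mu=\frac12(\delta_0+\delta_{e_1})$, so that $\mathcal F(x,\mu)=0$. With independent uniform signs $\epsilon_i$, Khintchine's inequality gives
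$$\big\langle e_1,\mathbb E\,\mathcal F(x,\nu^{n+1}_{[x;\mathbf z]})\big\rangle=\frac{c_1L\,\mathbb E|\epsilon_1+\dots+\epsilon_n|^q}{(2n+2)^q}\ge cL\,n^{-q/2}.$$
By (3), $\langle e_1,\mathcal T_n(x,\mu)\rangle$ differs from the left side by at most $\mathcal E$. ∎

## Appendix D. Proof of Theorem 3.10

We first show that $\mathcal S_n$ is Lipschitz. The denominator defining $\psi_j$ is at least $\eta$ on $\Omega$, so each $\psi_j$ is Lipschitz. Hence each $U_j$, and each weight in (5), is a bounded $\mathcal W_1$-Lipschitz function of $\mu$. By (6), $\mathcal S_n(x,\mu)$ is a polynomial in these weights. Its coefficients are linear combinations of values $T(x,\dots,x,y_{j_1},y_{j_2},\dots)_1$, which are bounded and Lipschitz in $x$. Thus $\mathcal S_n$ is Lipschitz on $\Omega\times\mathcal P(\Omega)$. Its Lipschitz constant does not enter the final estimate.

Let $\pi:\mathbb R^d\to\Omega$ be the nearest-point projection, which is 1-Lipschitz. The map
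$$Y\mapsto\mathcal S_n\big(\pi\circ Y(\cdot),\,(\pi\circ Y)_\#\mu_0\big)$$
is globally Lipschitz on the Banach space $C(\operatorname{supp}\mu_0;\mathbb R^d)$. By the Picard–Lindelöf theorem, the differential equation with this right side and with $Y(0,x)=x$ has a unique solution on $[0,\tau]$.

Let $X$ be the flow of $\mu^{\mathcal F}$, and put $E(t)=\sup_x\|Y(t,x)-X(t,x)\|_2$. Theorem 3.5, the Lipschitz bounds on $\mathcal F$, and the identity $\pi\circ X=X$ give
$$E(t)\le\varepsilon_nt+2L\int_0^tE(u)\,du.$$
By Gronwall's inequality, $E(t)\le\varepsilon_nte^{2Lt}<\beta$. So $Y$ stays in $\Omega$, the projection has no effect, and $\mu^{\mathcal S_n}(t)=Y(t,\cdot)_\#\mu_0$ is a Lagrangian solution. The flow of any other Lagrangian solution solves the same equation in the Banach space, and therefore equals $Y$.

Finally, the coupling $(X(t,\cdot),Y(t,\cdot))_\#\mu_0$ shows that $\mathcal W_1(\mu^{\mathcal F}(t),\mu^{\mathcal S_n}(t))\le E(t)$. ∎
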